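\documentclass[fleqn,11pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}
\biboptions{sort&compress}

\newtheorem{thm}{Theorem}[section]
\newtheorem{alg}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}
\begin{frontmatter}
\title{Short Stability Proofs for Swarm-Based Inertial Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gu and Wang showed that the linearly stable states of their swarm-based
inertial system are those in which every agent rests at a non-degenerate local
minimum and the best agent carries all the mass. We give a short,
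self-contained proof. Once the mass of the best agent is eliminated, the agents
interact only through continuous coefficients of quantities that vanish at
equilibrium, so the interaction never has to be differentiated. The argument
uses no auxiliary lemma, needs fewer hypotheses, and yields the whole spectrum.
We also derive the energy laws of both of their time discretizations from one
completed square. This halves the required stabilization parameter and gives
the sharp condition for energy decay.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Minimizing a non-convex function is a basic task in scientific computing and
machine learning, and one for which a single descending trajectory is poorly
suited, since it sees only one basin. Particle swarm optimization \cite{KE} and
consensus-based optimization \cite{PTTM} therefore send out many agents and let
them share what they find. The exchange of information improves the search, but
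it also couples the equations and complicates their stability analysis; see
\cite{BHK} for recent work on particle swarms.

In the swarm-based gradient descent (SBGD) method of Lu, Tadmor and
Zengino\u{g}lu \cite{LTZ} and its variants \cite{TZ,DGLT}, the agents
communicate by passing mass to whichever of them has the lowest objective
value. The mass of an agent then regulates how boldly it moves.

Inertia is another way to leave a shallow basin, going back to Polyak's heavy
ball \cite{Polyak,AGR}. The linear theory of a single ball is classical: a
damped oscillator is asymptotically stable exactly when its stiffness is
positive definite. This is the simplest case of the Kelvin--Tait--Chetaev
theory; see \cite{BB} for matrix second-order systems, and \cite{GM,Castera}
for the use of such linearizations in optimization.

Gu and Wang \cite{GW} combined the two mechanisms in their swarm-based inertial
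(SBI) system. Their main theorem on this system, \cite[Theorem 3.1]{GW},
identifies its linearly stable states. Their proof, the only one we know of,
computes the Jacobian of the coupled system at a general state. It then removes
a zero eigenvalue, caused by mass conservation, by means of a chart and the
pseudo-inverse of its differential. The spectrum of the resulting mass block is
left for the reader to check, and the remaining block is treated by a lemma on
commuting matrices.

Here we show that these steps can be dispensed with. We eliminate the mass of
the best agent, as in the original formulation of SBGD \cite{LTZ}. Every term
of the system then becomes a continuous coefficient times a velocity, a
gradient, or one of the remaining masses. All three vanish at equilibrium, so
the system is linearized by freezing the coefficients. This way of trading
differentiation for continuity is Carath\'eodory's \cite{AD,ABD}. What is left
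is a list of uncoupled damped oscillators and decaying scalars, and the
quadratic formula gives both implications at once.

The other two theorems of \cite{GW} are energy laws for an implicit--explicit
scheme (SBI-IMEX) and a stabilized version of it (SBI-SIMEX). We prove them
together, so that all three theorems of that paper are covered. For this part
we use the same multiplier and Taylor bound as \cite{GW}, and the gain is a
single shorter computation. It gives the stabilization threshold $L/2$, known
from the work of Shen and Yang on phase-field equations \cite{SY}, in place of
$L$, where $L$ bounds the Hessian.

We recall the SBI system in \S\ref{sec:model}. The proofs for the continuous
and discrete dynamics occupy \S\ref{sec:proofs}. In \S\ref{sec:example}, an
example shows that our condition for energy decay is sharp and that the IMEX
step restriction of \cite{GW} must be tightened to guarantee decay. We conclude
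in \S\ref{sec:conclusion}.

\section{Swarm-based inertial method}\label{sec:model}

Let $\Omega\subset\mathbb{R}^d$ be open, let $F\in C^2(\Omega)$, and fix
positive constants $R,\epsilon,p,w_1,\dots,w_N$. Agent $i$ has position
$\bx_i\in\Omega$, velocity $\bv_i\in\mathbb{R}^d$ and mass $m_i$. Write
$F_{\min}$ and $F_{\max}$ for the least and greatest of the values $F(\bx_i)$.
The \emph{leader} is the agent attaining $F_{\min}$, with ties broken by any
fixed rule. Put $\alpha_i=1$ for the leader and $\alpha_i=0$ for the other
agents. Agent $i$ sheds mass at the rate
\begin{equation}\label{eq:rate}
 c_i=\left(\frac{F(\bx_i)-F_{\min}+\epsilon}
                {F_{\max}-F_{\min}+\epsilon}\right)^{p}\in(0,1],
\end{equation}
a continuous function of the positions, denoted by $\phi_p(\eta_i)$ in
\cite{GW}. The SBI system is
\begin{equation}\label{eq:sbi}
 \left\lbrace
 \begin{aligned}
  \dot{\bx}_i&=\bv_i,\\
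  \dot{\bv}_i&=-\Big(R+\frac{\dot m_i}{2(m_i+\epsilon)}\Big)\bv_i
               -\frac{w_i}{m_i+\epsilon}\nabla F(\bx_i),\\
  \dot m_i&=-c_im_i+\alpha_i\sum_{j=1}^Nc_jm_j,
 \end{aligned}
 \right.
\end{equation}
where $\dot m_i$ in the second line stands for the right-hand side of the
third.

The total mass is conserved. As in \cite{GW}, stability is understood within
the set of states $\by=(\bx,\bv,\bmm)$ with $\sum_im_i=1$; we take
$m_i>-\epsilon$ so that \eqref{eq:sbi} is defined. A state is \emph{linearly
stable} if the vector field on this set vanishes there and has a derivative
there whose eigenvalues all have negative real part.

\section{Stability of the swarm-based inertial method}\label{sec:proofs}

\subsection{Stable states of the inertial dynamics}

A point is a \emph{non-degenerate local minimum} of $F$ if it is a local
minimum with invertible Hessian. Equivalently, $\nabla F$ vanishes and
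$\nabla^2F$ is positive definite at that point. Let $\be_k$ be the $k$th
coordinate vector of $\mathbb{R}^N$.

\begin{thm}\label{thm:main}
Let $\by^\star=(\bx^\star,\bv^\star,\bmm^\star)$ be a state and $k$ an index
with $F(\bx_k^\star)<F(\bx_j^\star)$ for all $j\ne k$. Then $\by^\star$ is
linearly stable for \eqref{eq:sbi} if and only if $\bv^\star=\mathbf{0}$,
$\bmm^\star=\be_k$, and every $\bx_i^\star$ is a non-degenerate local minimum
of $F$.
\end{thm}

\begin{proof}
Near $\by^\star$ the leader is $k$. After eliminating
$m_k=1-\sum_{j\ne k}m_j$, the system reads
\begin{equation}\label{eq:factored}
 \dot{\bx}_i=\bv_i,\qquad
 \dot{\bv}_i=-a_i\bv_i-b_i\nabla F(\bx_i),\qquad
 \dot m_j=-c_jm_j\quad(j\ne k),
\end{equation}
where $a_i=R+\frac{\dot m_i}{2(m_i+\epsilon)}$, $b_i=\frac{w_i}{m_i+\epsilon}$
and $c_j$ are continuous functions of the state. Since $b_i,c_j>0$, the state
$\by^\star$ is an equilibrium exactly when all the quantities
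\begin{equation}\label{eq:small}
 \bv_i,\qquad \nabla F(\bx_i),\qquad m_j\quad(j\ne k)
\end{equation}
vanish there. Assume that they do. It remains to show that $\by^\star$ is
linearly stable exactly when every $H_i=\nabla^2F(\bx_i^\star)$ is positive
definite.

The quantities \eqref{eq:small} are $O(\|\by-\by^\star\|)$. Replacing
$a_i,b_i,c_j$ by their values $R,b_i^\star,c_j^\star$ at $\by^\star$ therefore
changes \eqref{eq:factored} by $o(\|\by-\by^\star\|)$. Hence the linearization
exists and, with $\bxi_i=\bx_i-\bx_i^\star$, is the uncoupled system
\begin{equation*}
 \dot{\bxi}_i=\bv_i,\qquad
 \dot{\bv}_i=-R\bv_i-b_i^\star H_i\bxi_i,\qquad
 \dot m_j=-c_j^\star m_j\quad(j\ne k).
\end{equation*}
The masses contribute the eigenvalues $-c_j^\star<0$. For agent $i$, the
equations for an eigenvector with eigenvalue $z$ are $\bv_i=z\bxi_i$ and
$b_i^\star H_i\bxi_i=-(z^2+Rz)\bxi_i$. So this agent contributes precisely the
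eigenvalues
\begin{equation}\label{eq:roots}
 z=\tfrac12\Big(-R\pm\sqrt{R^2-4b_i^\star\lambda}\,\Big),
\end{equation}
where $\lambda$ runs through the eigenvalues of the real symmetric matrix
$H_i$. If $\lambda>0$, the square root is imaginary or lies in $[0,R)$, and
both values of $z$ have negative real part. If $\lambda\le0$, the square root
is at least $R$, and one value of $z$ is nonnegative.
\end{proof}

Theorem~\ref{thm:main} contains \cite[Theorem 3.1]{GW}. That result assumes in
addition that every $H_i$ is invertible and that all the values
$F(\bx_i^\star)$ are distinct, which also makes the points $\bx_i^\star$
distinct. Moreover, our proof uses nothing about the rates \eqref{eq:rate}
except that they are continuous and positive, and it is unchanged if each agent
has its own friction constant $R_i>0$.

\begin{rmk}
The one remaining hypothesis excludes no stable state. Let $\by^\star$ be
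linearly stable, with leader $k$ possibly chosen by a tie-break. The mass
equations give $\bmm^\star=\be_k$. At a state $(\bx,\bv^\star,\be_k)$ whose
leader is not $k$ we have $\dot m_k=-c_k$, which stays away from zero for $\bx$
near $\bx^\star$. Since the vector field is continuous and vanishes at
$\by^\star$, the leader must be $k$ for all $\bx$ near $\bx^\star$. This is all
that the proof above requires, so $\bx_k^\star$ is a strict local minimum. If
another agent were tied with $k$, any small displacement of $\bx_k$ alone would
change the leader, a contradiction.
\end{rmk}

\subsection{Energy stability of the discrete schemes}

Suppose now that $\|\nabla^2F\|\le L$ on $\Omega$. As is implicit in \cite{GW},
the segments joining successive positions of an agent are assumed to lie in
$\Omega$; this is automatic when $\Omega=\mathbb{R}^d$. The two schemes of
\cite{GW} belong to one family, in which $\kappa=0$ is SBI-IMEX and $\kappa>0$
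is SBI-SIMEX.

\begin{alg}[Gu and Wang]\label{alg:scheme}
Given a step $h>0$ and a parameter $\kappa\ge0$, advance the swarm by
\begin{equation}\label{eq:scheme}
 \left\lbrace
 \begin{aligned}
  \bx_i^{n+1}&=\bx_i^n+h\bv_i^{n+1},\\
  \frac{\bv_i^{n+1}-\bv_i^n}{h}
   &=-\Big(R+\frac{m_i^{n+1}-m_i^n}{2h(m_i^n+\epsilon)}\Big)\bv_i^{n+1}\\
   &\quad-\frac{w_i}{m_i^n+\epsilon}
      \Big(\nabla F(\bx_i^n)+\kappa(\bx_i^{n+1}-\bx_i^n)\Big),\\
  m_i^{n+1}&=(1-hc_i^n)m_i^n+h\alpha_i^n\sum_{j=1}^Nc_j^nm_j^n,
 \end{aligned}
 \right.
\end{equation}
where $c_i^n$ and $\alpha_i^n$ are evaluated at $\bx^n$.
\end{alg}

The energy of agent $i$ at step $n$ is
$E_i^n=\frac12(m_i^n+\epsilon)\|\bv_i^n\|^2+w_iF(\bx_i^n)$.

\begin{thm}\label{thm:energy}
Let $0<h\le1$ and $\kappa\ge0$, and let the initial masses be nonnegative with
sum one. Then each step of \eqref{eq:scheme} is uniquely solvable, the masses
stay in $[0,1]$ with sum one, and
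\begin{equation}\label{eq:law}
 \begin{aligned}
 E_i^{n+1}-E_i^n\le{}&-\frac{m_i^n+\epsilon}{2}\|\bv_i^{n+1}-\bv_i^n\|^2\\
 &-h\Big(R(m_i^n+\epsilon)+hw_i\big(\kappa-\tfrac L2\big)\Big)
   \|\bv_i^{n+1}\|^2.
 \end{aligned}
\end{equation}
\end{thm}

\begin{proof}
The mass update preserves the sum and has nonnegative coefficients, because
$0<hc_i^n\le1$. So the masses remain nonnegative with sum one, and hence lie in
$[0,1]$.

Fix $i,n$ and put $M=m_i^n+\epsilon$, $M'=m_i^{n+1}+\epsilon$, $\bv=\bv_i^n$
and $\bu=\bv_i^{n+1}$. With $\bx_i^{n+1}-\bx_i^n=h\bu$, the velocity equation
multiplied by $hM$ is
\begin{equation}\label{eq:force}
 hw_i\nabla F(\bx_i^n)=M\bv-\Big(\frac{M+M'}{2}+hRM+h^2w_i\kappa\Big)\bu.
\end{equation}
The bracket is positive, so this determines $\bu$. Taylor's inequality followed
by \eqref{eq:force} gives
\begin{equation*}
 \begin{aligned}
 E_i^{n+1}-E_i^n
 &\le\tfrac{M'}2\|\bu\|^2-\tfrac M2\|\bv\|^2
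     +\big(hw_i\nabla F(\bx_i^n),\bu\big)+\tfrac12h^2w_iL\|\bu\|^2\\
 &=-\tfrac M2\big(\|\bu\|^2-2(\bu,\bv)+\|\bv\|^2\big)
   -h\Big(RM+hw_i\big(\kappa-\tfrac L2\big)\Big)\|\bu\|^2,
 \end{aligned}
\end{equation*}
which is \eqref{eq:law}.
\end{proof}

For $\kappa=0$, \eqref{eq:law} is the estimate of \cite[Theorem 3.2]{GW}. For
$\kappa\ge L/2$, dropping the term containing $\kappa-L/2$ gives the estimate
of \cite[Theorem 3.3]{GW}, which is stated there for $\kappa\ge L$. (The symbol
$R_i(\bmm^n)$ in that statement is not defined; the accompanying proof produces
$R(m_i^n+\epsilon)$.) Since $m_i^n\ge0$, all the energies are nonincreasing
whenever $h\le1$ and
\begin{equation}\label{eq:sharp}
 hw_i(L-2\kappa)\le2R\epsilon,\qquad i=1,\dots,N.
\end{equation}

\section{A numerical example}\label{sec:example}

One exactly computable step shows that \eqref{eq:sharp} cannot be relaxed. Take
$d=1$, $N\ge2$ and $F(x)=Lx^2/2$ with $L>0$. Start agent $i$ from
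\begin{equation*}
 m_i^0=0,\qquad v_i^0=1,\qquad x_i^0=-\frac{R\epsilon+hw_i\kappa}{w_iL},
\end{equation*}
and place the other agents at rest at the origin, with total mass one. Agent
$i$ is not the leader, so $M=M'=\epsilon$, and \eqref{eq:force} gives
$v_i^1=1$. Taylor's inequality is an equality for this $F$, and therefore so is
\eqref{eq:law}:
\begin{equation*}
 E_i^1-E_i^0=\frac h2\Big(hw_i(L-2\kappa)-2R\epsilon\Big).
\end{equation*}
Thus, for $N\ge2$ and $h\le1$, condition \eqref{eq:sharp} is necessary as well
as sufficient for the energies to be nonincreasing for all admissible
objectives and initial data.

In particular, let $\kappa=0$, $\epsilon<1/2$, and $R=L=h=w_1=\dots=w_N=1$. The
restriction $h\le\min\{1,\min_i2R/(w_iL)\}$ of \cite[Theorem 3.2]{GW} is met,
yet the energy of agent $i$ rises by $1/2-\epsilon$. The inequality displayed
in that theorem is correct, as proved above. For it to imply energy decay,
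however, $2R/(w_iL)$ must be replaced by $2R\epsilon/(w_iL)$.

\section{Conclusion}\label{sec:conclusion}

Near an equilibrium with a unique leader, the communication in the SBI system
enters only through coefficients of vanishing quantities. To first order the
swarm therefore consists of $N$ independent heavy balls and $N-1$ decaying
masses, and its stable states can be read off from \eqref{eq:roots}. At the
discrete level, solving the velocity equation for the gradient turns Taylor's
inequality into one energy law for both schemes, with the sharp decay condition
\eqref{eq:sharp}.

\begin{thebibliography}{99}

\bibitem{AD}
E.~Acosta and C.~Delgado, Fr\'echet vs.\ Carath\'eodory,
Amer. Math. Monthly 101 (1994), 332--338.

\bibitem{ABD}
S.~Arora, H.~Browne and D.~Daners, An alternative approach to Fr\'echet
derivatives, J. Aust. Math. Soc., published online 2020.

\bibitem{AGR}
H.~Attouch, X.~Goudou and P.~Redont, The heavy ball with friction method, I.
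The continuous dynamical system, Commun. Contemp. Math. 2 (2000), 1--34.

\bibitem{BB}
D.~S. Bernstein and S.~P. Bhat, Lyapunov stability, semistability, and
asymptotic stability of matrix second-order systems,
J. Mech. Des. 117 (1995), 145--153.

\bibitem{BHK}
G.~Borghi, H.~Huang and D.~Kim, Long-time stability and convergence of particle
swarm optimization, arXiv:2607.24696 (2026).

\bibitem{Castera}
C.~Castera, Inertial Newton algorithms avoiding strict saddle points,
arXiv:2111.04596 (2021).

\bibitem{DGLT}
Z.~Ding, M.~Guerra, Q.~Li and E.~Tadmor, Swarm-based gradient descent meets
simulated annealing, SIAM J. Numer. Anal. 62 (2024), 2745--2781.

\bibitem{GM}
X.~Goudou and J.~Munier, The gradient and heavy ball with friction dynamical
systems: the quasiconvex case, Math. Program. 116 (2009), 173--191.

\bibitem{GW}
X.~Gu and Q.~Wang, Energy-stable swarm-based inertial algorithms for
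optimization, arXiv:2507.09909 (2025).

\bibitem{KE}
J.~Kennedy and R.~Eberhart, Particle swarm optimization, in: Proc. IEEE Int.
Conf. Neural Networks, 1995, 1942--1948.

\bibitem{LTZ}
J.~Lu, E.~Tadmor and A.~Zengino\u{g}lu, Swarm-based gradient descent method for
non-convex optimization, Commun. Amer. Math. Soc. 4 (2024), 787--822.

\bibitem{PTTM}
R.~Pinnau, C.~Totzeck, O.~Tse and S.~Martin, A consensus-based model for global
optimization and its mean-field limit,
Math. Models Methods Appl. Sci. 27 (2017), 183--204.

\bibitem{Polyak}
B.~T. Polyak, Some methods of speeding up the convergence of iteration methods,
USSR Comput. Math. Math. Phys. 4 (1964), no.~5, 1--17.

\bibitem{SY}
J.~Shen and X.~Yang, Numerical approximations of Allen--Cahn and Cahn--Hilliard
equations, Discrete Contin. Dyn. Syst. 28 (2010), 1669--1691.

\bibitem{TZ}
E.~Tadmor and A.~Zengino\u{g}lu, Swarm-based optimization with random descent,
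Acta Appl. Math. 190 (2024); arXiv:2307.12441.

\end{thebibliography}
\end{document}
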